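# The cost of additional projections in robust estimation for functional data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projection-based outlier detection requires the mean and covariance of the $d$ scores of a non-outlying curve. We determine how well these can be estimated from $N$ independent Gaussian curves when the projection directions are given, a fraction of at most $\rho<1/2$ of the curves have shifted means, and every shift has noncentrality at least $\delta^2$, with no upper bound. For fixed $\rho$ and $\delta$, an unknown well-conditioned score covariance and $d=O\{(\log N)^{1/2}\}$, the minimax error for the mean is asymptotic to
$$\frac{4\delta\rho}{1-\rho}\,2^{\delta d/\sqrt{\log N}}\exp(-\delta\sqrt{\log N}),$$
and that for the covariance is $2\delta$ times as large. In this range, every $(\log N)^{1/2}/\delta$ further projections double the error. For known covariance and $d\le N^{1/2}$, the minimum shift improves on the unrestricted rate $(\log N)^{-1/2}$ for the mean if and only if $d=o\{(\log N)^3\}$.

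*Some key words*: Deconvolution; Functional principal component analysis; Mean-shift outlier; Minimax constant; Reweighting.

## 1. INTRODUCTION

Outlying curves are often identified by reducing each curve to a few scores and comparing a robust distance with a chi-squared quantile. The quality of such a rule is limited by the estimates of centre and scale on which it rests. Suppose that
$$X_i(t)=\mu_i(t)+\varepsilon_i(t)\quad(i=1,\ldots,N),$$
where the $\varepsilon_i$ are independent copies of a centred Gaussian process and $\mu_i=\mu_0$ outside an unknown set $\mathcal O_N$. Projection on $d$ given functions yields independent score vectors with
$$Y_i\sim N_d(m_i,\Sigma),\qquad m_i=m_0\ \ (i\notin\mathcal O_N),\qquad \|\Sigma^{-1/2}(m_i-m_0)\|\ge\delta\ \ (i\in\mathcal O_N).\tag{1}$$

Ren et al. (2017) estimated the centre by least trimmed squares of principal component scores, followed by reweighting, and Xu et al. (2026) carried the method over to interval-valued curves. The theory of Ren et al. keeps $d$ fixed and bounds the outlying magnitudes from below and above. Their lower bound implies the inequality in (1). They also report that performance changes little with the number of components. This raises two questions: how much accuracy does a minimum magnitude make possible, and how many projections can be used before that gain is lost?

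The closest results concern shifts of unrestricted size. Building on the Fourier methods of Cai & Jin (2010), Kotekal & Gao (2024) showed that, for $d=1$ and a fixed outlier fraction, the minimax rates for the mean and variance are $(\log N)^{-1/2}$ and $(\log N)^{-1}$. Diakonikolas et al. (2025, 2026) treated multivariate and non-Gaussian errors, and Carpentier et al. (2021) treated shifts of known sign. In the oracle theory of Fan et al. (2018), the outliers that are removed exceed the largest error. None of these results quantifies the effect of a fixed $\delta$.

We answer both questions for model (1). First, for $d=O\{(\log N)^{1/2}\}$ we give lower bounds with exact constants, and attain them by signed reweighting when $\Sigma$ is unknown but well-conditioned. Secondly, for known $\Sigma$, we follow the gain as $d$ grows until it disappears at order $(\log N)^3$.

## 2. METHODS AND PROPERTIES

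### 2·1. *Lower bound for all estimators*

Write $L=\log N$ and $\ell=L^{1/2}$. The model is specified by Conditions C1–C3 in the Appendix: (1) holds, $|\mathcal O_N|\le\rho N$, and the eigenvalues of $\Sigma$ lie in a fixed interval $[K^{-1},K]$. The losses are
$$\mathcal L_1=\|\Sigma^{-1/2}(\hat m-m_0)\|,\qquad \mathcal L_2=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|,$$
where the matrix norm may be the operator, Frobenius or nuclear norm.

DEFINITION 1. *The minimax error $R_k$ is the infimum of those $x$ for which some, possibly randomized, estimator satisfies $\mathrm{pr}(\mathcal L_k>x)\le1/4$ throughout the model.*

Put
$$r_k=2(2\delta)^k\,2^{\delta d/\ell}e^{-\delta\ell}\quad(k=1,2).$$

THEOREM 1. *Suppose that Conditions C1–C3 hold and $d=O(\ell)$. For $k=1,2$ and $0<\eta<1$,*
$$\liminf_{N\to\infty}\ \inf_{\rm estimators}\ \sup_{\rm model}\ \mathrm{pr}\Big\{\mathcal L_k\ge(1-\eta)\frac{\rho}{1-\rho}\,r_k\Big\}\ge\frac12 .$$
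*This remains true for $k=1$ if $\Sigma=I$ is known, and for $k=2$ if $m_0$ is known.*

When the projection directions are eigenfunctions of the error covariance, the bound also covers estimators that use the whole curves. Indeed, all mean functions may be placed in the span of these directions, and the rest of each curve is then independent noise.

The factor $2^{\delta d/\ell}$ comes from shifts on a thin cone about the direction being estimated. Such shifts displace the estimate almost as much as shifts along the axis, but their lengths are slightly harder to infer.

### 2·2. *Reweighting that attains the bound*

Trimming at a fixed radius leaves a nonvanishing bias, even if the true parameters are supplied: if $Y\sim N_d(\delta e_1,I)$, the first coordinate of $E\{Y1(\|Y\|\le c)\}$ is positive. We use oscillating weights instead. They are mixtures of the functions $\cos\{u(\|\theta\|^2-\delta^2)^{1/2}\}$, familiar from antenna design (van der Maas, 1954), which are large at the origin and bounded by one for $\|\theta\|\ge\delta$. The mixture is chosen to minimize the cost of the dimension.

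Define
$$\Psi(p)=\log\frac{\Gamma(1+p/2)\,\Gamma(1/2-p/2)}{\Gamma(1-p/2)\,\Gamma(1/2+p/2)}.$$
Given a frequency $\omega$ and an integer $n\ge0$, put $D=\omega^{3/4}$ and
$$M(p)=\exp\{Dp^2-n\Psi(p)/2+np\log2\}.$$
For $k=0,1,2$, let
$$a_k(T)=\frac1{2\pi \mathrm i}\int_{\mathrm{Re}\,p=0}\frac{\omega e^{-pT}M(p)}{(\delta+\omega p)^k}\,dp,\qquad W_k(\sigma)=\int_0^\infty a_k\Big(\frac{u^2-\omega^2}2\Big)\cos(u\sigma)\,du.\tag{2}$$
The weights are $w_k(\theta)=W_k\{(\theta\cdot\theta-\delta^2)^{1/2}\}/W_k(\mathrm i\delta)$ for $k=1,2$.

Lemma 2 in the Appendix gives explicit bounded functions $f_j$ $(0\le j\le k)$ whose expectations under $N_d(\theta,I)$ are
$$g_0(\theta)=w_k(\theta),\qquad g_1(\theta)=\theta w_k(\theta),\qquad g_2(\theta)=\theta\theta^{\rm T}w_k(\theta).$$
Given current estimates $(\tilde m,\tilde\Sigma)$, let $S_j$ be the average of $f_j\{\tilde\Sigma^{-1/2}(Y_i-\tilde m)\}$ over a fresh block of observations. The updated estimates are
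$$\tilde m+\tilde\Sigma^{1/2}S_1/S_0,\qquad \tilde\Sigma^{1/2}(I+S_2/S_0)\tilde\Sigma^{1/2}.\tag{3}$$

*Algorithm* 1. Signed reweighting of scores

*Step* 1. Divide the sample at random into $2\lceil L\rceil+2$ nearly equal blocks. Compute the initial estimates of Lemma 3 from the first block.

*Step* 2. Apply (3) $\lceil L\rceil$ times with $k=2$, $n=0$ and $\omega=L^{1/12}$.

*Step* 3. Apply (3) $\lceil L\rceil$ times with $k=2$, $n=d+4$ and $\omega^2=L-2n\log2-L^{2/5}$.

*Step* 4. With the last block and the same $n$ and $\omega$, update the mean using $k=1$ and the covariance using $k=2$.

THEOREM 2. *Suppose that Conditions C1–C3 hold and $d=O(\ell)$. For $k=1,2$ and $\eta>0$, the output of Algorithm 1 satisfies*
$$\sup_{\rm model}\mathrm{pr}\Big\{\mathcal L_k>(1+\eta)\frac{\rho}{1-\rho}\,r_k\Big\}\to0.$$
*Consequently $R_k\sim\rho r_k/(1-\rho)$.*

The algorithm uses $\delta$ and $K$, but not $\rho$. Ignorance of the covariance costs nothing in estimating the mean, even in the constant.

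Condition A2 of Ren et al. (2017) asks for eigenvalue errors of order $o(1/\log N)$. With the true eigenvalues as targets, the bound of Kotekal & Gao (2024) rules this out uniformly over unrestricted shifts. Theorems 1 and 2 show that, for fixed $d$ and given eigenfunctions, any fixed $\delta>0$ makes it attainable in probability, and that the best possible order is $e^{-\delta\ell}$.

### 2·3. *Many projections*

Let $\kappa=L^{3/4}(L+d)^{-1/4}$.

THEOREM 3. *Suppose that Conditions C1 and C2 hold and $\Sigma=I$ is known. There are constants $c,C>0$, depending only on $\delta$ and $\rho$, such that for all large $N$ and $1\le d\le N^{1/2}$,*
$$cL^{-1/2}e^{-C\kappa}\le R_1\le CL^{-1/2}e^{-c\kappa}.$$
*In particular, $R_1=o(L^{-1/2})$ if and only if $d=o(L^3)$.*

The exponent keeps its one-dimensional order while $d=O(L)$ and then decays as $d^{-1/4}$. Once $d$ is of order $L^3$, an outlier can meet the required magnitude through many small random displacements, and the assumption no longer improves the rate.

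## 3. DISCUSSION

These results are asymptotic in $\log N$, and we make no claim about the finite-sample performance of Algorithm 1. They hold $\delta$ fixed as $d$ grows, so they measure the cost of projections that do not increase the guaranteed separation. The lower bounds use shifts of unbounded size and need not hold under a fixed upper bound on the magnitudes. The upper bounds do not account for estimating the projection space. The sharp constant in the exponent of Theorem 3 is not determined here.

## APPENDIX

### *Conditions and preliminaries*

*Condition* C1. The $Y_i$ are independent and satisfy (1) for a fixed, known $\delta>0$. The means are otherwise arbitrary.

*Condition* C2. For a fixed $\rho\in(0,1/2)$, $|\mathcal O_N|\le\rho N$.

*Condition* C3. For a fixed, known $K>1$, the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$.

Constants $c,C$ do not depend on $N$. We write $\phi$ for the standard normal density and $z\cdot z=\sum z_j^2$ for complex $z$. Three facts will be used.

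First, $|z\cdot z|-\mathrm{Re}(z\cdot z)\le2\|\mathrm{Im}\,z\|^2$, so
$$|\mathrm{Im}(z\cdot z)^{1/2}|\le\|\mathrm{Im}\,z\|.\tag{A1}$$

Secondly, let $B$ be symmetric with operator norm below one and with positive and negative parts $B_\pm$. Let $\xi=\xi_++\mathrm i\xi_-$ for independent $\xi_\pm\sim N(0,B_\pm)$. Then $E\xi\xi^{\rm T}=B$, and $E\|\xi\|^2$ is the nuclear norm of $B$. Gaussian integration shows that
$$\text{the }N(\theta,I+B)\text{ density at }y\text{ equals }E\phi(y-\theta-\xi).\tag{A2}$$

Thirdly, $\Psi$ is odd, analytic for $|\mathrm{Re}\,p|<1$ and imaginary on the imaginary axis. Standard gamma function identities give
$$\Psi'(0)=2\log2,\qquad \mathrm{Re}\,\Psi(1+\mathrm i\tau)=b_0(\tau):=\log|(1+\mathrm i\tau)/\tau|.$$
Its only singularities in the closed strip are logarithmic ones at $\pm1$, and Stirling's formula shows that $\mathrm{Re}\,\Psi$ and $\Psi'$ vanish at infinity there. For even $b$, put
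$$\Psi_b(p)=\frac12\int b(\tau)\tan\{\pi(p-\mathrm i\tau)/2\}\,d\tau .$$
Its real part is the Poisson integral in $0<\mathrm{Re}\,p<1$ with boundary values $0$ and $b$. Hence $\Psi=\Psi_{b_0}$, and $\mathrm{Re}\,\Psi\ge0$ in this strip. Moreover,
$$\Psi_b'(0)=\frac\pi4\int b(\tau)\,\mathrm{sech}^2(\pi\tau/2)\,d\tau\ \uparrow\ 2\log2\quad\text{as }b\uparrow b_0.\tag{A3}$$

### *Proof of Theorem* 1

We use the duality between testing and linear estimation, in the spirit of Donoho & Liu (1991). Put $\delta_1=\delta+\ell^{-2}$ and $\mathcal S=\{\theta:\|\theta\|\ge\delta_1\}$.

LEMMA 1. *Let $d=O(\ell)$ and fix $\eta,C_0>0$. There is a probability measure $\Pi$ on $\mathcal S$ with the following property. Put $P=\phi+\Pi*\phi$. If $f$ is real and $g=f*\phi$ satisfies*
$$\int f^2P\le C_0\ell^2N,\qquad \sup_{\mathcal S}|g|\le1,\qquad |g(0)|\le C_0\ell,$$
*then, for large $N$,*
$$|\partial_1^kg(0)|/k!\le(1+\eta)/r_k\quad(k=1,2),\qquad |g(ze_1)|\le Ce^{\delta\ell}\quad(z\in\mathbb C,\ |z|\le1/\ell).$$

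*Proof.* *Step* 1: *growth along cones.* Fix a small $a>0$. For $\alpha\in\{0,a,\pi/2\}$, let $V=(\cos\alpha,U\sin\alpha)$, with $U$ uniform on the unit sphere of $\mathbb R^{d-1}$. If $d\le3$, use only $\alpha=0$. Let $\Pi$ be the law of $RV$, where $\alpha$ is chosen uniformly and $R$ has density proportional to $|x|^{-3/2}$ on $|x|\ge\delta_1$.

For each $\alpha$, put $p_z(y)=E\phi(y-zV)$ and
$$G(z)=G_\alpha(z)=Eg(zV)=\int fp_z.$$
This function is entire, and $|G(x)|\le1$ for real $|x|\ge\delta_1$.

Write $x=\mathrm{Re}\,z$. Pairing $s$ with $-s$ gives $\int_{-1}^1p_{x+s}\,ds\ge p_x$. Thus $p_x\le C|x|^{3/2}P$ when $|x|\ge\delta_1+1$. Also $|p_z|\le p_xe^{(\mathrm{Im}\,z)^2/2}$, and $\int|p_z|^2/\phi\le e^{|z|^2}$. The Cauchy–Schwarz inequality, with weight $p_x$ if $|x|\ge\delta_1+1$ and weight $\phi$ otherwise, gives
$$|G(z)|\le C\ell(1+|x|)^{3/4}e^{\ell^2}\qquad(|\mathrm{Im}\,z|\le\ell).\tag{A4}$$

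We claim that if $\alpha\ne0$ and $|x|\ge\epsilon\ell$, with $\epsilon>0$ fixed, the right-hand side can be multiplied by $C(|x|/|z|)^{d/2}$. Write $y=(y_1,y')$ and $\beta=d/2-2\ge0$. Then
$$\frac{|p_z(y)|}{p_x(y)}=e^{(\mathrm{Im}\,z)^2/2}\frac{|\Lambda(w)|}{\Lambda(v)},\qquad \Lambda(w)=\int_{-1}^1e^{wu}(1-u^2)^\beta\,du,$$
where $w=z\|y'\|\sin\alpha$ and $v=\mathrm{Re}\,w$. As $\Lambda$ is even, we may take $v>0$.

The ratio $|\Lambda(w)|/\Lambda(v)$ is always at most one. Under $p_x$, we have $v\ge c\ell^2$ except with probability $e^{-c\ell^2}$. For such $w$, if nonreal, move the integral to the rays $\pm1-s\bar w/|w|$ $(s\ge0)$, on which $|1-u^2|\le2se^{s/2}$. This gives
$$|\Lambda(w)|\le2^{\beta+1}e^v\,\Gamma(\beta+1)(|w|-\beta/2)^{-\beta-1}.$$
In the other direction,
$$\Lambda(v)\ge2^\beta e^v\int_0^1s^\beta e^{-(v+\beta)s}\,ds\ge2^{\beta-1}e^v\,\Gamma(\beta+1)(v+\beta)^{-\beta-1}.$$
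Since $\beta^2/v=O(1)$ and $|x|/|z|$ is bounded below, the ratio is at most $C(|x|/|z|)^{d/2}$. The exceptional probability is smaller than $(|x|/|z|)^d=e^{-O(\ell)}$. The claim follows from the Cauchy–Schwarz inequality.

*Step* 2: *a contour integral.* Fix $\gamma>0$ and a smooth even $b$, compactly supported away from zero, with $0\le b\le b_0$. When $\alpha=0$, take $b=0$. On the plane cut along the real set $|x|\ge\delta_1$, define
$$s=(\delta_1^2-z^2)^{1/2},\quad \mathrm{Re}\,s>0,\qquad \zeta=z/(\delta_1+s).$$
The variable $\zeta$ maps this domain onto the unit disc, and $z=2\delta_1\zeta/(1+\zeta^2)$. For $\mathrm{Re}\,s\le\ell$, put
$$Q=\exp\{-(\ell+\gamma)s+(d/2)\Psi_b(s/\ell)\}.$$
On the cuts, which correspond to $|\zeta|=1$, we have $|Q|=1$.

On the two curves $s=\ell(1+\mathrm i\tau)$, we have $z=\pm \mathrm is\{1+O(|s|^{-2})\}$, and $|\mathrm{Im}\,z|\le\ell$ by (A1). Wherever $b(\tau)>0$, the extra factor in Step 1 is at most $Ce^{-db(\tau)/2}$. Therefore, on these curves,
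$$|GQ|\le C\ell|z|^{3/4}e^{-\gamma\ell},\qquad |Q|\le e^{-\ell^2/2},\qquad |d\zeta|\le C|z|^{-2}|dz|.$$
They contribute $o(1)$ to each Cauchy integral below. By (A4), the contours can be closed at infinity.

Cauchy's formula in $\zeta$ gives $|GQ|\le C$ for $|\zeta|\le1/2$. For $\alpha=0$ this proves the last assertion of the lemma. Also, $|Q|\le e^{-c\ell}$ in this disc.

Let $\chi=\zeta^{-k}Q$, and let angle brackets denote the average over $|\zeta|=1$. Taking residues at zero shows that, for fixed $j$,
$$\langle\chi^j\rangle=o(1)\quad(j\ge1),\qquad \langle G\chi^j\rangle=o(1)\quad(j\ge2),$$
and that
$$\langle G\chi\rangle=(2\delta_1)^kQ(0)G^{(k)}(0)/k!+o(1).$$
For the last equality, $Q$ is even and $G(0)Q''(0)=O(\ell^2e^{-\delta\ell})$.

*Step* 3: *the constant.* We now gain a factor of two because $G$ is real, as happens for Chebyshev polynomials on real sets (Widom, 1969). The Fejér kernel $F(\chi)=\sum_{|j|<J}(1-|j|/J)\chi^j$ is nonnegative on the circle, where $-1\le G\le1$. Hence
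$$|\langle G\{F(\chi)-F(-\chi)\}\rangle|\le\langle F(\chi)+F(-\chi)\rangle=2+o(1).$$
The left-hand side is $4(1-1/J)|\mathrm{Re}\langle G\chi\rangle|+o(1)$. Since $J$ is arbitrary,
$$\frac{|G^{(k)}(0)|}{k!}\le\frac{1+o(1)}{2(2\delta)^k}\exp\Big\{\delta(\ell+\gamma)-\frac{\delta d}{2\ell}\Psi_b'(0)\Big\}.\tag{A5}$$
For $d\le3$, take $\alpha=0$ and $\gamma$ small, noting that $2^{\delta d/\ell}\to1$. Otherwise use
$$G_a'(0)=\cos a\;\partial_1g(0),\qquad G_a''(0)=\cos^2a\;\partial_1^2g(0)+\sin^2a\;G_{\pi/2}''(0).$$
By (A3) and (A5), the lemma follows on choosing $a$ and $\gamma$ small and $b$ close to $b_0$. □

To prove the theorem, put $\lambda=\rho/(1-\rho)$, $t=2\lambda(1-\eta)r_k$ and $A=2\lambda(1-\eta/2)$. Let $\phi_t$ be the $N(te_1,I)$ density if $k=1$, and the $N(0,I-te_1e_1^{\rm T})$ density if $k=2$. Take $\Pi$ from Lemma 1, applied with $\eta/4$.

Consider the convex set of functions $\nu*\phi+h\phi$, where $|h|\le1/\ell$ and $\nu$ is a finitely supported signed measure on $\mathcal S$ with total variation at most $A$. We claim that, in $L^2(1/P)$, its distance from $\phi_t-\phi$ is less than $N^{-1/2}/\ell$.

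Otherwise the separation theorem gives an $f$ with $\int f^2P=1$ and
$$\int f(\phi_t-\phi)\ge N^{-1/2}/\ell+A\sup_{\mathcal S}|g|+|g(0)|/\ell .$$
Rescale $f$ so that the left-hand side equals $A$. Lemma 1 then applies. That side equals $g(te_1)-g(0)$ for $k=1$. For $k=2$ it equals $Eg(\mathrm it^{1/2}Ze_1)-g(0)$ by (A2), with $Z$ standard normal. Taylor expansion gives
$$A\le t|\partial_1^kg(0)|/k!+O(\ell^4t^2e^{\delta\ell})+o(1)\le2\lambda(1-\eta)(1+\eta/4)+o(1),$$
a contradiction. Here the event $t^{1/2}|Z|>1/(2\ell)$ contributes $o(1)$, because $|g(\mathrm ive_1)|\le C\ell N^{1/2}e^{v^2/2}$ and $t=O(e^{-\delta\ell})$.

Choose $\nu=\nu^+-\nu^-$ and $h$ as in the claim, and set
$$F_0=(1+h)\phi+(\nu^++\Pi/\ell)*\phi,\qquad F_1=\phi_t+(\nu^-+\Pi/\ell)*\phi .$$
Since $F_0\ge P/\ell$, we have $\int(F_1-F_0)^2/F_0\le1/(N\ell)$. After normalization, the two densities have squared Hellinger distance $o(1/N)$, so the total variation distance between their $N$-fold products tends to zero.

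Their unnormalized masses differ by $o(1)$, so each of $\nu^\pm$ has mass at most $A/2+o(1)$, where $A/2<\lambda$. Treat the first term of each mixture as the non-outlying component. With probability tending to one, there are at most $\rho N$ outliers.

The separation in (1) holds under $F_0$, and under $F_1$ for $k=1$ because $t<\ell^{-2}$. For $k=2$, represent the outliers under $F_1$ by adding $N(0,te_1e_1^{\rm T})$ variables to their means. All these additions are shorter than $\ell^{-2}$ with probability tending to one.

Thus each product is, up to probability $o(1)$, a mixture of members of the model. The two target parameters differ by $t$, so the two-point testing bound proves the theorem. □

### *Proof of Theorem* 2

In this section matrices carry the nuclear norm.

LEMMA 2. *Let $\omega\to\infty$, $n=O(\omega)$, $k\in\{1,2\}$ and $0\le j\le k$. Uniformly in $d$:*

(i) *$\|g_k(\theta)\|\le\{1+o(1)\}2(2\delta)^ke^{-\delta\omega}$ for real $\theta$ with $\|\theta\|\ge\delta$;*

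(ii) *$\|g_j(\theta+z)\|\le Ce^{-\delta\omega}$ for such $\theta$ and complex $\|z\|\le\omega^{-2}$;*

(iii) *$\|g_j(x+\mathrm iy)\|\le C\exp(2\omega\|y\|+\omega\|y\|^2)$ for all real $x,y$.*

*If $d=O(\ell)$, there are real $f_j$ with $f_j*\phi=g_j$ such that $\sup\|f_j\|\le N^{o(1)}$ in Step 2 of Algorithm 1, and $\sup\|f_j\|\le N^{1/2}\exp(-\delta\omega-L^{2/5}/3)$ in Steps 3 and 4.*

*Proof.* Put $\Psi_0(p)=\Psi(p)-2p\log2$. It is imaginary on the imaginary axis, and $|\Psi_0'(p)|\le C|p|^2$ for $|\mathrm{Re}\,p|\le1/2$. Since $nD^{-3/2}\to0$, it follows that
$$|M(c+\mathrm i\tau)|\le Ce^{-D\tau^2/2}\quad(|c|\le D^{-1/2}),\qquad M(\mathrm i\tau D^{-1/2})\to e^{-\tau^2}.$$
Moving the contour in (2) gives
$$|a_0(T)|\le C\omega D^{-1/2}\exp(-|T|D^{-1/2}).\tag{A6}$$
Moreover, $D^{1/2}a_0(D^{1/2}T)/\omega$ tends to the $N(0,2)$ density pointwise, and hence in $L^1$ by (A6).

For $k\ge1$, we have $\delta a_k-\omega a_k'=a_{k-1}$, and so
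$$a_k(T)=\omega^{-1}\int_T^\infty e^{\delta(T-S)/\omega}a_{k-1}(S)\,dS.$$
For $u\ge0$, write $x=u-\omega$, $T=(u^2-\omega^2)/2$ and $h_k(u)=a_k(T)$. Then $|T|\ge\omega|x|/2$. The preceding formulae give $\int_0^\infty|h_0|\to1$ and, for $k=1,2$,
$$|h_k|\le Ce^{\delta x/4}\quad(x\le0),\qquad |h_k|\le C\exp(-TD^{-1/2})\quad(x\ge0).\tag{A7}$$
They also give $h_k(\omega+x)\to|x|^{k-1}e^{\delta x}1(x<0)$ for $x\ne0$. By dominated convergence,
$$W_k(\mathrm i\delta)\sim e^{\delta\omega}/\{2(2\delta)^k\}.\tag{A8}$$

Next, $h_k'=(1+x/\omega)(\delta h_k-h_{k-1})$. Therefore
$$(\delta-\partial_u)^kh_k=h_0+O\{(1+x^2)/\omega\}(|h_0|+|h_1|+|h_2|),$$
whose $L^1$ norm tends to one. For real $\sigma$, write $W_k(\sigma)=\mathrm{Re}\int_0^\infty h_ke^{\mathrm iu\sigma}du$ and integrate by parts. Since $h_k'(0)=0$,
$$|\delta+\mathrm i\sigma|^k|W_k(\sigma)|\le\int_0^\infty|(\delta-\partial_u)^kh_k|\,du+C|h_k(0)|=1+o(1).$$
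As $|\delta+\mathrm i\sigma|=\|\theta\|$, this and (A8) prove (i).

For complex $\sigma$ with $|\mathrm{Im}\,\sigma|\le v$, integration by parts in the cosine transform, together with (A6) and (A7), gives
$$(1+|\sigma|)^k|W_k(\sigma)|\le C\exp\{\omega v+D^{1/2}v^21(v>\omega^{1/2})\}.$$
In (ii), $\sigma^2$ differs from $\sigma_0^2=\|\theta\|^2-\delta^2$ by at most $C(1+\sigma_0)\omega^{-2}$, so we may take $v=C/\omega$. In (iii), (A1) allows $v=\delta+\|y\|$. Both assertions now follow from (A8) and $\|x+\mathrm iy\|^2\le|\sigma|^2+2\|y\|^2+\delta^2$.

It remains to construct the $f_j$. Move the contour in (2) to $\mathrm{Re}\,p=1$ and integrate over $u$:
$$W_k(\sigma)=\frac1{2\pi \mathrm i}\int\frac{\omega M(p)}{(\delta+\omega p)^k}\Big(\frac{\pi}{2p}\Big)^{1/2}\exp\Big(\frac{p\omega^2}2+\frac{\delta^2-\|\theta\|^2}{2p}\Big)dp.\tag{A9}$$
Let $q=p/(p-1)$ and $Y\sim N_d(\theta,I)$. Unbiased estimators of $e^{-\|\theta\|^2/(2p)}$ times $1$, $\theta$ and $\theta\theta^{\rm T}$ are, respectively,
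$$q^{d/2}e^{-\|Y\|^2/\{2(p-1)\}}\quad\text{times}\quad1,\quad qY,\quad q^2YY^{\rm T}-qI.$$
Substitute these in (A9) and divide by $W_k(\mathrm i\delta)$ to define $f_j$. Conjugate symmetry makes $f_j$ real.

If $n=d+4$ and $p=1+\mathrm i\tau$, then
$$|M(p)|\,|q|^{d/2+2}=2^ne^{D(1-\tau^2)},$$
and the exponential involving $Y$ has modulus one. Powers of $\|Y\|$ up to the second are removed by one integration by parts, using
$$\|Y\|^2e^{\mathrm i\|Y\|^2/(2\tau)}=2\mathrm i\tau^2\partial_\tau e^{\mathrm i\|Y\|^2/(2\tau)}.$$
The remaining amplitude has logarithmic derivative $O\{\omega^2(|\tau|+|\tau|^{-1})\}$, and the boundary terms vanish. Hence
$$\sup\|f_j\|\le\omega^C2^n\exp(\omega^2/2+D-\delta\omega),$$
which gives the stated bound.

If $n=0$, use $\mathrm{Re}\,p=2$ instead. There $|q|\le2$ and $\mathrm{Re}\{1/(p-1)\}=1/(1+\tau^2)$, so $\sup\|f_j\|\le L^C2^{d/2}e^{\omega^2+4D}=N^{o(1)}$. □

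The initial estimates follow the characteristic function method of Kotekal & Gao (2024) and the net argument of Diakonikolas et al. (2025).

LEMMA 3. *Suppose that Conditions C1 and C3 hold and $d\le N^{1/2}$. From a block of size at least $N/(3L)$ with outlier fraction at most $\rho'<1/2$, one can estimate $m_0$ within $CL^{-1/2}$ and $\Sigma$ within $CL^{-1}$ in operator norm, with probability tending to one uniformly.*

*Proof.* Consider a unit projection, with non-outlying mean $\mu$ and variance $v$. Take a grid of mesh at most $1/L$ on $[0,u_*]$, where $u_*^2=L/(10K)$. The expected empirical characteristic function is
$$e^{\mathrm iu\mu-vu^2/2}\{1-\rho'+\rho'z(u)\},\qquad|z(u)|\le1.$$
By Hoeffding's inequality, except with probability $\exp(-N^{2/3})$, the empirical function $\hat\psi$ is within $N^{-1/10}$ of this on the grid, and the sample median is within $C$ of $\mu$.

Since $e^{-vu^2/2}\ge N^{-1/20}$, we obtain $-2u_*^{-2}\log|\hat\psi(u_*)|=v+O(1/L)$. Choose any $m$ within $\log L$ of the median such that $\mathrm{Re}\{e^{-\mathrm ium}\hat\psi(u)\}>0$ on the grid. The value $\mu$ qualifies. If $|m-\mu|\ge\pi/u_*$, some grid point has $u|m-\mu|=\pi+o(1)$ and violates the requirement.

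Apply this to a $1/4$-net of at most $9^d$ unit vectors. Then fit a vector and a symmetric matrix to the resulting estimates in maximum norm. □

With probability tending to one, every block has outlier fraction at most $\rho+o(1)$. Condition on such a split. Let $\epsilon=\mathcal L_1+\mathcal L_2$ for the current estimates, and suppose that $\epsilon\le\omega^{-5}$.

Given the earlier blocks, a standardized non-outlying score is $N(e,I+B)$, with $\|e\|+\|B\|\le C\epsilon$. A standardized outlier is $N(\theta+e',I+B)$ for some $\|\theta\|\ge\delta$ and $\|e'\|\le C\epsilon$. Apply (A2) and Taylor's formula with a fourth-order remainder. Lemma 2(iii) and Cauchy's estimates along complex lines give
$$Eg_j(\theta+e'+\xi)=g_j(\theta)+\nabla g_j(\theta)[e']+\tfrac12\nabla^2g_j(\theta)[B]+O(\omega^4\epsilon^2).$$
The same expansion holds at $\theta=0$ with $e'=e$.

For non-outlying scores, the expectations of $f_0,f_1,f_2$ are therefore
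$$1+O(\omega^2\epsilon),\qquad e+O(\omega^4\epsilon^2),\qquad B+O(\omega^4\epsilon^2).$$
For outliers, Lemma 2(ii) bounds the two derivative terms by $C\omega^4\epsilon e^{-\delta\omega}=o(e^{-\delta\omega})$. By the bounds on $f_j$ and Chebyshev's inequality, sampling errors are $o(e^{-\delta\omega})$ in all $O(L)$ updates simultaneously, with probability tending to one.

Thus, after (3),
$$\mathcal L_j\le\Big\{\frac{\rho}{1-\rho}+o(1)\Big\}\sup_{\|\theta\|\ge\delta}\|g_j(\theta)\|+C\omega^4\epsilon^2+o(e^{-\delta\omega})\quad(1\le j\le k).\tag{A10}$$
For $k=2$, the new value of $\epsilon$ is at most $\epsilon/2+Ce^{-\delta\omega}$, so the condition $\epsilon\le\omega^{-5}$ is preserved.

Initially $\epsilon=O(L^{-1/2}+d/L)=O(L^{-1/2})$, which is small enough for Step 2. That step ends with $\epsilon=O\{\exp(-\delta L^{1/12})\}$, which is small enough for Step 3. Step 3 ends with $\epsilon=O(e^{-\delta\omega})$.

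Finally, apply (A10) to Step 4 and use Lemma 2(i). The result follows because $\omega=\ell-(d\log2)/\ell+o(1)$. □

### *Proof of Theorem* 3

A shift can only increase the expected squared norm. The argument is therefore related to the polynomial methods of Carpentier et al. (2021) for one-sided contamination.

*Lower bound.* Fix a large $C_1$. If $d\le C_1L$, embed the one-dimensional problem. Theorem 1 gives $R_1\ge ce^{-\delta\ell}$, which suffices.

Suppose that $d>C_1L$. Let $P_v$ be the $N\{0,(1+v)I_{d-1}\}$ density, continued analytically in $v$. For $|v|\le v_*=(L/d)^{1/2}\le1/2$,
$$\int|P_v|=\{|1+v|/\mathrm{Re}(1+v)\}^{(d-1)/2}\le e^{d|v|^2}\le N.$$
Let $J=\lceil2L\rceil$, and let $v_0,\ldots,v_J$ be the Chebyshev extreme points of $[4\delta^2/d,\ v_*/10]$. Denote by $c_j$ the Lagrange coefficients for extrapolation to zero. Hermite's remainder formula on $|v|=v_*$ gives
$$\int\Big|P_0-\sum c_jP_{v_j}\Big|\le N9^{-J}\le N^{-2}.$$
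The $c_j$ alternate in sign, so $\sum|c_j|$ is the modulus at zero of the Chebyshev polynomial of this interval, normalized to have maximum one there. Hence
$$\sum|c_j|\le\exp\{CJ(dv_*)^{-1/2}\}\le e^{C\kappa}.$$

Take a real Schwartz function $H$ whose Fourier transform is one on $[-1,1]$, and put $H_\ell(x)=3\ell H(3\ell x)$. The signed density $\alpha=H_\ell(\cdot-t)-H_\ell$ has integral zero and $\int|\alpha|\le Ct\ell$. Also $\alpha*\phi$ is within $N^{-2}$ of $\phi(\cdot-t)-\phi$ in $L^1$. To see this, note that the transform of their difference vanishes on $[-3\ell,3\ell]$ and has Gaussian decay, and use $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$.

Set $\nu=\alpha\otimes\sum c_jN(0,v_jI_{d-1})$ and $t=c\ell^{-1}e^{-C\kappa}$. For small $c$, the measures $\nu^\pm$ have a common mass of at most $\rho/2$. For large $C_1$, each gives mass at most $\mathrm{pr}(\chi^2_{d-1}\le d/4)\le N^{-2}$ to vectors whose last $d-1$ coordinates have length below $\delta$.

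The normalized densities proportional to
$$\phi+\nu^+*\phi,\qquad \phi(\cdot-te_1)+\nu^-*\phi$$
are $O(N^{-2})$ apart in $L^1$. As in Theorem 1, it follows that $R_1\ge t/3$.

*Upper bound.* If $d>L^3$, Lemma 3 suffices. Otherwise apply that lemma to a random half of the sample, and centre the other half at the resulting estimate. The non-outlying mean becomes $e$, with $\|e\|\le C/\ell$, and all outlying means satisfy $\|\theta\|^2\ge\delta^2/2$.

For a small $c_0>0$, put $J=\lfloor c_0L\rfloor$ and $b=c_0\{L/(L+d)\}^{1/2}$. With $\mathrm{La}_J$ the Laguerre polynomial, define
$$w(\theta)=e^{-x/2}\mathrm{La}_J(x),\qquad x=b(\|\theta\|^2-\delta^2/2).$$
The classical inequality $|\mathrm{La}_J(x)|\le e^{x/2}$ for $x\ge0$ gives $|w|\le1$ at every outlier. For $x>0$,
$$\mathrm{La}_J(-x)=\sum_j\binom Jj\frac{x^j}{j!}\ge\max\Big\{1,\ \max_{1\le j\le J}(Jx/j^2)^j\Big\}.$$
Taking $j=\lfloor(Jx)^{1/2}/2\rfloor$ and $x=b\delta^2/4$ shows that $w(e)\ge\max(1,ce^{c\kappa})$.

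Apply Cauchy's formula on $|\tau|=1/2$ to the generating function
$$\sum_j\mathrm{La}_j(x)\tau^j=(1-\tau)^{-1}e^{-x\tau/(1-\tau)}.$$
This writes $w$ as a mixture, of total variation at most $C2^J$, of functions $e^{-s\theta\cdot\theta/2}$ with $|s|\le3b$ and $\mathrm{Re}\,s\ge b/3$.

For $g(z)=e^{\mathrm iu\cdot z-sz\cdot z/2}$ and standard normal $Z$, the function $f(y)=Eg(y+\mathrm iZ)$ satisfies $f*\phi=g$. By the isometry of Bargmann (1961), its second moment under $N(\theta,I)$ is $E|g(\theta+\zeta)|^2$, where $\zeta$ has density $\pi^{-d}e^{-\|\zeta\|^2}$ on $\mathbb C^d$. The Cauchy–Schwarz inequality bounds this by
$$e^{-\mathrm{Re}(s)\|\theta\|^2+2\|\mathrm iu-s\theta\|^2}(1-4|s|^2)^{-d/4}\le e^{4\|u\|^2+18db^2}.$$
For small $c_0,c_1$ and $\|u\|\le c_1\ell$, both $w(\theta)$ and $w(\theta)\sin(u\cdot\theta)$ therefore have unbiased estimators with variance at most $N^{1/2}$, uniformly in $\theta$.

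Take $\|u\|=c_1\ell$, reducing $c_1$ so that $|u\cdot e|\le1$. Split the second half at random into $\lceil L^4\rceil$ nearly equal blocks. With probability tending to one, each has outlier fraction at most $\rho+o(1)$.

In any such block, the ratio of the two estimated averages is $\sin(u\cdot e)+O\{1/w(e)\}$ with probability at least $3/4$. The median over blocks has this accuracy except with probability $e^{-cL^4}$, and hence simultaneously over a net of $9^d$ directions.

Inverting the sine on $[-1,1]$ and fitting a vector over the net estimates $e$ within $C/\{\ell w(e)\}\le CL^{-1/2}e^{-c\kappa}$. □
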